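\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\title{The moving-anchor shrinking projection algorithm can diverge\\
in every infinite-dimensional smooth uniformly convex space\\
that is not a Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the Hilbert space assumption can be relaxed in a
self-adaptive inertial algorithm of Zhou, Tan and Li for split variational
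inclusion problems, in which the current iterate is projected onto a shrinking
set. Let $X$ be an infinite-dimensional, smooth and uniformly convex real Banach
space whose norm does not come from an inner product, and let the algorithm use
metric projections. For every prescribed bounded inertial sequence, we construct
a consistent problem on which $\|x_n\|\ge\exp(c_0\sqrt n/\ln^2n)$ for some
$c_0>0$ and all large $n$, and another on which the iterates are bounded but not
weakly convergent. Hence boundedness of the algorithm characterizes Hilbert
spaces isometrically within this class. As applications, the same
characterization is obtained for the proximal point algorithm with a squared norm
penalty and for steepest descent curves of convex functions. Finally, examples
show that the assumption on the dimension cannot be dropped and that exponential
growth is impossible in some of these spaces.
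\end{abstract}

\section{Introduction}

The split variational inclusion problem (for short, SVIP) asks for a zero of one
maximal monotone mapping that a given linear operator sends to a zero of another;
see Moudafi \cite{moudafi} and Byrne et al.\ \cite{byrne}. Zhou, Tan and Li
\cite{ztl} proposed three self-adaptive inertial projection algorithms for it in
Hilbert spaces. Two of them build decreasing convex sets $C_n$ that contain the
solution set $\Omega$. Their Algorithm 3.2 uses the fixed anchor of the shrinking
projection method \cite{ttk}, that is, $x_{n+1}=P_{C_{n+1}}x_1$. Their
Algorithm 3.3 moves the anchor:
\begin{equation}\label{move}
x_{n+1}=P_{C_{n+1}}x_n .
\end{equation}
The second rule is much faster in their experiment. Its limit need not be
$P_\Omega x_1$, contrary to the statement of \cite[Theorem 3.3]{ztl} (see
Example \ref{ex1}). However, under the usual uniform bounds on the parameters, it
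does converge weakly to a solution.

Fixed-anchor methods for SVIP extend, with metric projections, to smooth and
uniformly convex Banach spaces \cite{tak,taktak}. It is natural to ask the same
of the faster rule \eqref{move}. In Euclidean spaces, this rule is the greedy
algorithm for chasing nested convex bodies. Its paths are self-contracted and
have finite length when the sets have a common point \cite{argue,mp}. Bounded
self-contracted curves have finite length in every finite-dimensional normed
space \cite{st}, but for a general norm the paths of \eqref{move} need not be
self-contracted. In infinite dimension, the example of Hundal \cite{hundal} and
its recent successors \cite{bt,blw} show that various projection methods converge
only weakly. These examples live in Hilbert spaces, and their sequences remain
bounded.

The closest earlier results known to us say that certain exact Hilbert space
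properties fail for other norms. In dimension at least three, metric projections
onto all lines are linear only in inner product spaces (James \cite{james}), and
von Neumann's alternating projection formula holds only there (Stiles
\cite{stiles}). Gradient flows of convex functions need not be contractive for a
non-Euclidean norm (Ohta and Sturm \cite{os}). Such results do not decide whether
\eqref{move} stays bounded. Every cut is kept forever, so a bad configuration
cannot simply be repeated. Indeed, \eqref{move} is bounded in every smooth and
strictly convex plane (Example \ref{ex2}).

The contribution of this paper has two parts. The first is that, among
infinite-dimensional, smooth and uniformly convex spaces, the Hilbert space
assumption cannot be relaxed at all. If the parallelogram law fails for a single
pair of vectors, then for every prescribed bounded inertial sequence the
moving-anchor algorithm can tend to infinity, or oscillate between two solutions,
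on a consistent split feasibility problem. This covers $\ell_p$ and $L_p[0,1]$
for $1<p<\infty$, $p\ne2$, and also spaces obtained from $\ell_2$ by an
arbitrarily small change of the norm in two coordinates. The second part is a
converse, in the same class of spaces, to the classical weak convergence theorems
for the proximal point algorithm \cite{rock} and for convex gradient flows
\cite{bruck}.

The construction starts from James's theorem, which gives a triangle of
directions of size $t$ around which successive projections multiply the norm by
about $1+t$. To make the cuts nested, we move into a new dimension after each
side of the triangle. By Dvoretzky's theorem, $N$ such moves can be arranged to
change the direction by only $O(t\sqrt N)$, while the logarithm of the norm
gains about $tN$. The use of many small moves into new dimensions is familiar
from \cite{hundal}.

The paper is arranged as follows. Section \ref{sec2} states the problem and the
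classical tools. Section \ref{sec3} formulates the algorithm and proves the main
theorem. Section \ref{sec4} treats convex minimization and steepest descent, and
Section \ref{sec5} gives examples that mark the limits of the results.

\section{State of problem and preliminaries}\label{sec2}

\subsection{Split variational inclusion problem}
Let $X$ be a real Banach space, $H$ a real Hilbert space and $A:X\to H$ a bounded
linear operator. For maximal monotone mappings $B_1:X\to2^{X^*}$ and
$B_2:H\to2^H$, the problem is to find $x^*\in X$ with
\begin{equation}
0\in B_1(x^*)\quad\text{and}\quad 0\in B_2(Ax^*).\tag{SVIP}
\end{equation}
It is called consistent if its solution set $\Omega$ is nonempty. When $B_1=0$
and $B_2=N_Q$ is the normal cone mapping of a closed convex set $Q$, it is the
split feasibility problem $Ax^*\in Q$.

\subsection{Preliminaries}
The term Hilbert space is always meant isometrically. Let $X$ be uniformly
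convex. Then the metric projection $P_C$ onto a nonempty closed convex set $C$ is
single-valued. We use the following immediate consequence of the definition.
\begin{description}
\item[(U)] For each $\varepsilon>0$ there is $\varepsilon'>0$ such that
$\|y-y'\|\le\varepsilon$ whenever $\|y\|,\|y'\|\le1$ and
$\psi(y),\psi(y')\ge1-\varepsilon'$ for some unit functional $\psi$.
\end{description}
If $X$ is also smooth, the duality mapping
$\J=\partial(\frac12\|\cdot\|^2):X\to X^*$ is a norm-preserving bijection, and
\begin{equation}\label{vi}
\langle\J(P_Cx-x),y-P_Cx\rangle\ge0,\quad\forall y\in C.
\end{equation}
For a maximal monotone $B$ and $\beta>0$, the resolvent $J^B_\beta w$ is the
unique $u$ with $\J(w-u)\in\beta B(u)$. The graph of $B$ is sequentially closed
for weak convergence in $X$ and norm convergence in $X^*$. For these facts, see
\cite{cior}.

We write $s\perp y$ if $\|s+\lambda y\|\ge\|s\|$ for all $\lambda\in\R$.

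\begin{lemma}[James \cite{james}]\label{james}
Let $X$ be a normed space with $\dim X\ge3$. If $s\perp y$ and $s'\perp y$ always
imply $s+s'\perp y$, then the norm of $X$ comes from an inner product.
\end{lemma}

\begin{lemma}[Krein, Krasnosel'skii and Milman; see {\cite[Lemma 2.c.8]{lt}}]\label{kkm}
If $Z$ and $G$ are finite-dimensional subspaces of a Banach space and
$\dim G>\dim Z$, then some $e\in G$ satisfies $\|e\|=\dist(e,Z)=1$.
\end{lemma}

\begin{lemma}[Dvoretzky \cite{dvo}]\label{dvo}
For every $m$, an infinite-dimensional Banach space has an $m$-dimensional
subspace carrying a Euclidean norm $|\cdot|$ with $|e|\le\|e\|\le2|e|$.
\end{lemma}

For $y\ne0$ and $s\in X$, define $c(y,s)\in\R$ and $q(y,s)\ge0$ by
\[
P_{\R y}s=c(y,s)\,y,\qquad q(y,s)=\dist(s,\R y).
\]
Then $c(y,\lambda y+\mu s)=\lambda+\mu c(y,s)$ for all real $\lambda,\mu$, and
$|c(y,s)|\le2\|s\|/\|y\|$. This bound and the uniqueness of nearest points show
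that $c$ is jointly continuous. The same bound gives
\begin{equation}\label{lip}
|q(y,s)-q(y',s)|\le4\|s\|\,\|y-y'\|\quad\text{if }\|y\|,\|y'\|\ge\tfrac12 .
\end{equation}

\begin{lemma}\label{tri}
Let $X$ be a uniformly convex Banach space with $\dim X\ge3$ that is not a
Hilbert space. Then there are a unit vector $b_1$ and nonzero vectors
$s_1,s_2,s_3$ such that
\[
s_1+s_2+s_3=0,\qquad c(b_1,s_1)=c(b_1,s_2)=0,\qquad c(b_1,s_3)=-1,
\]
and $b_1\notin W:=\spn\{s_1,s_2\}$.
\end{lemma}
\begin{proof}
Lemma \ref{james} gives a unit vector $b_1$ and $s_1,s_2\perp b_1$ with
$c(b_1,s_1+s_2)\ne0$. Put $s_3=-s_1-s_2$ and multiply all three vectors by
$-1/c(b_1,s_3)$. The function $c(b_1,\cdot)$ is not additive on $s_1,s_2$, so
none of the three vectors is zero. This function is linear on every subspace of
dimension at most two that contains $b_1$. Hence $b_1\notin W$.
\end{proof}

\section{The self-adaptive inertial shrinking projection algorithm with a moving
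anchor}\label{sec3}

The algorithm is considered under the following conditions:
\begin{description}
\item[(C1)] $X$ is a smooth and uniformly convex Banach space, $H$ is a Hilbert
space, and $A:X\to H$ is bounded and linear with adjoint $A^*:H\to X^*$;
\item[(C2)] $B_1$ and $B_2$ are maximal monotone and $\Omega\ne\emptyset$.
\end{description}
The conditions on the parameters are:
\begin{description}
\item[(P1)] $\{\alpha_n\}\subset\R$ is bounded, $\beta_n>0$ and
$\sigma_n\in(0,2)$;
\item[(P2)] $\inf_n\beta_n>0$ and $0<\inf_n\sigma_n\le\sup_n\sigma_n<2$.
\end{description}
Condition (P2) is used only in the convergence statements.

\medskip\noindent{\bf Algorithm 3.1}\ Take $x_0,x_1\in X$ and $C_1=X$. For
$n\ge1$, compute
\[
\left\{\begin{aligned}
&z_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad v_n=J^{B_2}_{\beta_n}Az_n,\qquad
 r_n=Az_n-v_n,\\
&w_n=z_n-\gamma_n\J^{-1}A^*r_n,\qquad u_n=J^{B_1}_{\beta_n}w_n,\\
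&C_{n+1}=\Big\{x\in C_n:\Big\langle\J(w_n-u_n),x-\frac{w_n+u_n}2\Big\rangle
 +\gamma_n\langle r_n,Ax-v_n\rangle\le0\Big\},\\
&x_{n+1}=P_{C_{n+1}}x_n,
\end{aligned}\right.
\]
where $\gamma_n=\sigma_n\|r_n\|^2/\|A^*r_n\|^2$ if $r_n\ne0$, and $\gamma_n=0$
otherwise.

\medskip
If $X$ is a Hilbert space, twice the left side of the inequality defining
$C_{n+1}$ equals
\[
\|u_n-x\|^2-\|z_n-x\|^2+\gamma_n\big(2\|r_n\|^2-\gamma_n\|A^*r_n\|^2\big).
\]
So in that case we recover exactly \cite[Algorithm 3.3]{ztl}. Our counterexamples
have $B_1=0$. The cut is then $\langle r_n,Ax-v_n\rangle\le0$, and the norm of
$X$ affects the iterates only through the projection.

\subsection{The convergence in Hilbert spaces and with a fixed anchor}
We first record the positive statements for comparison. The arguments are
standard; compare \cite{bc,taktak,ztl}.

\begin{proposition}\label{pos}
Assume (C1)--(C2) and (P1). Then Algorithm 3.1 is well defined and
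$\Omega\subset C_n$ for all $n$. If (P2) also holds, then:
\begin{description}
\item[(1)] when $X$ is a Hilbert space, $\{x_n\}$ converges weakly to a point of
$\Omega$;
\item[(2)] when the last step is replaced by $x_{n+1}=P_{C_{n+1}}x_1$, the
sequence converges strongly to $P_\Omega x_1$.
\end{description}
\end{proposition}
\begin{proof}
For $p\in\Omega$, monotonicity gives $\langle r_n,Ap-v_n\rangle\le0$ and
$\langle\J(w_n-u_n),p-u_n\rangle\le0$. The first inequality says
$\langle A^*r_n,z_n-p\rangle\ge\|r_n\|^2$, so $\gamma_n$ is well defined.
Together they give $\Omega\subset C_n$ by induction.

Assume (P2) and suppose that $\|x_{n+1}-x_n\|\to0$. Put $a_n=\|w_n-u_n\|$ and
$a_n'=\|z_n-w_n\|$. Then $\gamma_n\|r_n\|^2=(a_n')^2/\sigma_n$ and
$\sigma_n\|r_n\|\le\|A\|a_n'$. From $x_{n+1}\in C_{n+1}$ we get
\[
\tfrac12a_n^2-a_na_n'+(a_n')^2/\sigma_n\le(a_n+a_n')\|x_{n+1}-z_n\|.
\]
The quadratic form on the left is uniformly positive definite, so $a_n$, $a_n'$
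and $r_n$ tend to zero. Since $\J(w_n-u_n)/\beta_n\in B_1(u_n)$ and
$r_n/\beta_n\in B_2(v_n)$, every weak subsequential limit of $\{x_n\}$ lies in
$\Omega$.

In case (1), $\|x_{n+1}-p\|^2+\|x_{n+1}-x_n\|^2\le\|x_n-p\|^2$ for $p\in\Omega$.
Thus the steps tend to zero, and weak convergence follows from Fej\'er
monotonicity \cite[Theorem 5.5]{bc}. In case (2), $\|x_n-x_1\|$ is nondecreasing
and at most $\dist(x_1,\Omega)$. Since $(x_n+x_m)/2\in C_n$ for $m\ge n$, uniform
convexity shows that $\{x_n\}$ is a Cauchy sequence. Its limit lies in $\Omega$
and hence equals $P_\Omega x_1$.
\end{proof}

\subsection{The construction of nested half-spaces}
The next lemma contains the geometry of the counterexample. Part (i) says that
$\xi_{n+1}$ is the projection of $\xi_n$ onto
$\{x:\nu_1(x)\ge0,\dots,\nu_n(x)\ge0\}$. Part (ii) is needed only to handle
inertia.

\begin{lemma}\label{key}
Let $X$ be an infinite-dimensional uniformly convex Banach space that is not a
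Hilbert space, and let $\bar\alpha\ge0$. There are points $\xi_n=R_ny_n$, with
$y_n\to b\ne0$, $\inf_nR_n>0$ and $R_{n+1}/R_n\to1$, unit functionals $\nu_n$ and
numbers $\varepsilon_n>0$ such that $d_n:=\|\xi_{n+1}-\xi_n\|>0$ and the
following hold.
\begin{description}
\item[(i)] $\nu_n(\xi_n)=-d_n$, $\nu_n(\xi_{n+1})=0$,
$\nu_n(b)\ge\varepsilon_n$, and $\nu_n(\xi_m)\ge\varepsilon_n$ for $m\ge n+2$.
\item[(ii)] For $n\ge2$ there is $\chi_n\in X^*$, positive at $b$ and at all
$\xi_m$ with $m\ge n$, such that for each $|\alpha|\le\bar\alpha$ at least one of
$\nu_{n-1},\chi_n,\nu_n$ is negative at $\xi_n+\alpha(\xi_n-\xi_{n-1})$.
\item[(iii)] According to our choice, either
$R_n\ge\exp(c_0\sqrt n/\ln^2n)$ for some $c_0>0$ and all large $n$, or $\{R_n\}$
is bounded with cluster set $[1,2]$.
\end{description}
\end{lemma}

\begin{proof}
\emph{Step 1. Constants.}
Take $b_1,s_1,s_2,s_3,W$ from Lemma \ref{tri}. Put
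$S=\{\pm s_1,\pm s_2,\pm s_3\}$, $D=\max_i\|s_i\|$ and $\Delta=\dist(b_1,W)>0$.
By continuity, fix $\delta\in(0,\frac14)$ such that
\begin{equation}\label{cont}
|c(y,s')-c(b_1,s)|\le\tfrac1{20}\quad\text{if }s\in S,\ \|y-b_1\|\le\delta,\
\|s'-s\|\le2\delta .
\end{equation}
Choose unit functionals $\psi_i$ with $\psi_i(b_1)=0$ and
$\psi_i(s_i)=q(b_1,s_i)>0$. We claim that there is $\kappa\in(0,1)$ such that
\begin{equation}\label{curv}
q(b_1,s+\delta e)\ge q(b_1,s)+2\kappa\delta
\end{equation}
for all $s\in S$ and all unit vectors $e\perp b_1$ annihilated by
$\psi_1,\psi_2,\psi_3$. By symmetry, let $s=s_i$. The vector
$v=s_i-c(b_1,s_i)b_1$ satisfies $\psi_i(v)=\|v\|=q(b_1,s_i)$. Every point of
$s_i+\delta e+\R b_1$ has the form $v+z$ with $\psi_i(z)=0$ and
$\|z\|\ge\delta$. By (U), the infimum of $\|v+z\|$ over all such $z$ exceeds
$\|v\|$. This proves the claim. Now set
\[
\eta=\frac{\kappa\delta}{10},\qquad
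M=\frac{2D+2}{\kappa}+4\bar\alpha(D+1),\qquad
\rho=\min\Big\{\frac\Delta2,\frac{\eta}{2D+2}\Big\}.
\]
Let $\tau>0$ satisfy $(6M+D+7)\tau\le\rho$. In particular, $\tau<\frac1{20}$. One
more smallness condition on $\tau$, depending only on $X$ and the constants
above, is imposed in Step 4.

\emph{Step 2. Directions.}
The construction has stages $k=1,2,\dots$, each consisting of two projections.
Group the stages into consecutive triples, called cycles, and group the cycles
into consecutive blocks, where block $j\ge1$ has $4^j$ cycles. For a stage $k$ in
block $j$, put $t_k=\tau2^{-j}j^{-2}$. Then $t_k/8\le t_{k+1}\le t_k$.

At its start, each cycle is declared positive or negative, by a rule given in
Step 7. Its three stages use the vectors $p_k=s_1,s_2,s_3$ in the first case and
$p_k=-s_1,-s_2,-s_3$ in the second. Since every cycle closes up,
\[
a_k:=\sum_{l<k}t_lp_l\in W\quad\text{satisfies}\quad\|a_k\|\le Dt_k .
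\]
Start from $e_0=0$, $\omega_1=0$ and $R_1=1$. We shall choose unit vectors $e_k$
and vectors $\omega_k\in W$ with $\|\omega_k\|\le\eta t_k$, and define
\begin{equation}\label{dir}
\begin{aligned}
y_{2k-1}&=b_k+a_k+\omega_k,\\
y_{2k}&=b_k+a_{k+1}+t_k(\delta e_k+\eta e_{k-1}),\\
b_{k+1}&=b_k+t_k\big((M+\delta)e_k+\eta e_{k-1}\big).
\end{aligned}
\end{equation}

For block $j$, take a subspace $G_j$ from Lemma \ref{dvo} whose dimension is at
least $4k+4$ for every stage $k$ of that block. At stage $k$, the vectors
$e_1,\dots,e_{k-1},\omega_k$ and the functionals $\nu_1,\dots,\nu_{2k-2}$ are
known. Consider the vectors of $G_j$ that are annihilated by
$\psi_1,\psi_2,\psi_3,\nu_1,\dots,\nu_{2k-2}$ and are orthogonal, in the
Euclidean structure of $G_j$, to the earlier $e_l$ of block $j$. These are at
most $3k$ linear conditions, so they leave a subspace of dimension at least
$k+4$. The space
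\[
Z_k=W+\spn\{b_1,e_1,\dots,e_{k-1}\}
\]
has dimension at most $k+2$. By Lemma \ref{kkm}, we can choose $e_k$ satisfying
all the conditions, with $\|e_k\|=\dist(e_k,Z_k)=1$.

In \eqref{dir}, the total coefficient of any $e_l$ lies in $[0,(M+1)t_l]$. By
orthogonality, the vectors $e_l$ of block $j$ contribute a vector of norm at most
\[
2(M+1)\tau2^{-j}j^{-2}\sqrt{3\cdot4^j}=2\sqrt3(M+1)\tau j^{-2}.
\]
These bounds add up to less than $6(M+1)\tau$, and the terms from $W$ have norm
at most $(D+1)\tau$. Hence, as soon as they are defined,
\begin{equation}\label{near}
\text{the vectors $y_n$ and $b_k+a_k$ lie within distance $\rho$ of $b_1$.}
\end{equation}
Once the induction is complete, the same estimate shows that $y_n$ converges to
some $b$ with $\|b-b_1\|\le\rho$. In particular, $b\ne0$.

\emph{Step 3. The first projection of stage $k$.}
We have $y_{2k-1}=y_{2k}-t_kp_k'$, where
\[
p_k'=p_k+\delta e_k+\eta e_{k-1}-\omega_k/t_k,\qquad
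\|p_k'-p_k-\delta e_k\|\le2\eta .
\]
Let $\xi_{2k}$ be the projection of $\xi_{2k-1}=R_{2k-1}y_{2k-1}$ onto
$\R y_{2k}$. Then $\xi_{2k}=R_{2k}y_{2k}$, where, by \eqref{cont} and
\eqref{near},
\begin{equation}\label{R1}
R_{2k}=R_{2k-1}\big(1-t_kc(y_{2k},p_k')\big),\qquad
|c(y_{2k},p_k')-c(b_1,p_k)|\le\tfrac1{20}.
\end{equation}
In particular, $R_{2k}\ge R_{2k-1}/2>0$. The step has length
$d_{2k-1}=R_{2k-1}t_k\,q(y_{2k},p_k')$. Choose a unit functional $\nu_{2k-1}$
with $\nu_{2k-1}(y_{2k})=0$ and $\nu_{2k-1}(p_k')=q(y_{2k},p_k')$. It satisfies
the two equalities in (i). The function $q(y_{2k},\cdot)$ is $1$-Lipschitz and
dominates $\nu_{2k-1}$. Therefore \eqref{lip} and \eqref{curv} give
\[
\begin{aligned}
\delta\,\nu_{2k-1}(e_k)&\ge q(y_{2k},p_k')-q(y_{2k},p_k'-\delta e_k)\\
&\ge q(b_1,p_k+\delta e_k)-q(b_1,p_k)-4\eta-8(D+1)\rho
\ \ge\ 2\kappa\delta-8\eta\ \ge\ \kappa\delta .
\end{aligned}
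\]
The same chain shows that $q(y_{2k},p_k')\ge\kappa\delta$. Since
$\|p_k'\|\le D+1$, we obtain
\begin{equation}\label{first}
\nu_{2k-1}(e_k)\ge\kappa,\qquad
\kappa\delta R_{2k-1}t_k\le d_{2k-1}\le(D+1)R_{2k-1}t_k .
\end{equation}

\emph{Step 4. The second projection of stage $k$.}
Put
\[
\hat y=b_{k+1}+a_{k+1}=y_{2k}+Mt_ke_k,\qquad Y_k=W+\R\hat y,
\]
and write $\pi_k=P_{Y_k}e_k=\lambda_k\hat y+\tilde\omega_k$ with
$\tilde\omega_k\in W$. By \eqref{near}, $\dist(\hat y,W)\ge\Delta/2$ and
$\|\hat y\|\le2$. Thus
\[
|\lambda_k|\le2\|\pi_k\|/\Delta\le4/\Delta,\qquad
\|\tilde\omega_k\|\le\|\pi_k\|+2|\lambda_k| .
\]
Take a unit functional $\psi$ that vanishes on $Z_k$ and has $\psi(e_k)=1$. Since
$\hat y\in Z_k+(M+\delta)t_ke_k$, we have
\[
\|e_k-\pi_k\|\le1,\qquad
\psi(e_k-\pi_k)=1-\lambda_k(M+\delta)t_k\ge1-4(M+1)\tau/\Delta .
\]
Apply (U) to $e_k$ and $e_k-\pi_k$. It shows that $\|\pi_k\|$ is as small as we
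wish when $\tau$ is small, uniformly in $k$ and in all the choices made. We fix
$\tau$ at the outset so small that these estimates imply
\begin{equation}\label{small}
\|\pi_k\|\le\tfrac12,\qquad |\lambda_k|+\|\tilde\omega_k\|\le\frac{\eta}{16M}.
\end{equation}
Let $\xi_{2k+1}=P_{Y_k}\xi_{2k}=R_{2k}(\hat y-Mt_k\pi_k)$. This equals
$R_{2k+1}y_{2k+1}$ if we set
\begin{equation}\label{R2}
R_{2k+1}=R_{2k}(1-Mt_k\lambda_k),\qquad
\omega_{k+1}=-\frac{Mt_k\tilde\omega_k}{1-Mt_k\lambda_k}.
\end{equation}
By \eqref{small}, $R_{2k+1}>0$ and
$\|\omega_{k+1}\|\le\eta t_k/8\le\eta t_{k+1}$, as required. Choose a unit
functional $\nu_{2k}$ that vanishes on $Y_k$ and has
$\nu_{2k}(e_k)=\dist(e_k,Y_k)$. Then
\begin{equation}\label{second}
\tfrac12\le\nu_{2k}(e_k)\le1,\qquad d_{2k}=R_{2k}Mt_k\,\nu_{2k}(e_k),
\end{equation}
and the two equalities in (i) hold for $n=2k$. This completes the induction.

\emph{Step 5. Later points satisfy the earlier cuts.}
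Recall that $\nu_{2k-1}$ and $\nu_{2k}$ annihilate every $e_l$ with $l>k$. For
$m\ge2k+1$, formula \eqref{dir} writes $y_m-y_{2k}$ as the sum of a multiple of
$e_k$ with coefficient at least $Mt_k$, a combination of such $e_l$, and a vector
of $W$ of norm at most $(2D+1)t_k$. By \eqref{first},
\begin{equation}\label{slack1}
\nu_{2k-1}(y_m)\ge(M\kappa-2D-1)t_k\ge t_k,\quad m\ge2k+1 .
\end{equation}
For $m\ge2k+2$ we have $y_m\in Y_k+\eta t_{k+1}e_k+\spn\{e_l:l>k\}$. By
\eqref{second},
\begin{equation}\label{slack2}
\tfrac12\eta t_{k+1}\le\nu_{2k}(y_m)\le\eta t_{k+1},\quad m\ge2k+2 .
\end{equation}
Both estimates pass to the limit $b$. Together with $\inf_nR_n>0$, which follows
from Step 7, they prove (i).

\emph{Step 6. Inertial points.}
Let $\varphi$ be a unit functional with $\varphi(b_1)=1$. By \eqref{near},
$\varphi(y_m)\ge\frac34$ for all $m$. Define
\[
\chi_{2k}=\varphi,\qquad\chi_{2k+1}=2\eta t_{k+1}\varphi-\nu_{2k}.
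\]
By \eqref{slack2} and $\nu_{2k}(y_{2k+1})=0$, we have
$\chi_{2k+1}(y_m)\ge\eta t_{k+1}/2$ for $m\ge2k+1$. This gives the positivity
required in (ii). For $z=\xi_n+\alpha(\xi_n-\xi_{n-1})$ with
$|\alpha|\le\bar\alpha$,
\[
\nu_{n-1}(z)=\alpha d_{n-1},\qquad\nu_n(z)\le-d_n+|\alpha|d_{n-1}.
\]
So it suffices to prove $\alpha d_{n-1}<d_n$ when $\alpha\ge0$ and
$\chi_n(z)\ge0$. If $n=2k$, then \eqref{first}, \eqref{second} and the choice of
$M$ give
\[
d_n\ge\tfrac14MR_{n-1}t_k>\bar\alpha(D+1)R_{n-1}t_k\ge\alpha d_{n-1}.
\]
If $n=2k+1$, then $\chi_n(z)\ge0$ gives
$\alpha d_{n-1}\le2\eta t_{k+1}(2R_n+\alpha d_{n-1})$. Hence
$\alpha d_{n-1}\le8\eta t_{k+1}R_n<\kappa\delta t_{k+1}R_n\le d_n$. This proves
(ii).

\emph{Step 7. The radii.}
Use \eqref{R1}, \eqref{small}, \eqref{R2}, the bounds $|c(b_1,p_k)|\le1$ and
$t_k<\frac1{20}$, and the inequality $|\ln(1+s)-s|\le s^2$ for $|s|\le\frac12$.
They show that $R_{n+1}/R_n\to1$ and
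\[
\Big|\ln\frac{R_{2k+1}}{R_{2k-1}}+t_kc(b_1,p_k)\Big|\le\frac{t_k}6 .
\]
Now $\sum_ic(b_1,s_i)=-1$. So a positive cycle with common value $t_k=t$
increases $\ln R$ by an amount in $[t/2,3t/2]$, and a negative cycle decreases it
by such an amount.

Suppose that all cycles are positive. Block $j$ alone increases $\ln R$ by at
least $\tau2^{j-1}j^{-2}$, and the indices $n$ produced in block $j+1$ lie
between $4^j$ and $32\cdot4^j$. The variation of $\ln R$ within a cycle tends to
zero. This gives the first alternative in (iii).

For the second alternative, use positive cycles until one ends with $R\ge2$, then
negative cycles until one ends with $R\le1$, and repeat. Each phase terminates
because $\sum_kt_k=\infty$. Since $R_{n+1}/R_n\to1$, the sequence $\{R_n\}$ is
bounded and its cluster set is $[1,2]$.
\end{proof}

\subsection{The divergence in non-Hilbert spaces}
It remains to produce these half-spaces from one fixed problem. Given a list
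$h_1,h_2,\ldots\in X^*$, points $x_0,x_1$ and a sequence $\{\alpha_n\}$, define a
\emph{model sequence} as follows. Start with $C_1=X$. At iteration $n$, let
$i(n)$ be the first index $i$ for which $h_i$ is negative at
$z_n=x_n+\alpha_n(x_n-x_{n-1})$. Put
\[
C_{n+1}=\{x\in C_n:h_{i(n)}(x)\ge0\},\qquad x_{n+1}=P_{C_{n+1}}x_n .
\]
If there is no such index, use $C_{n+1}=C_n$.

\begin{lemma}\label{real}
Let $X$ be smooth and uniformly convex, and suppose that each index occurs as
$i(n)$ only finitely often. Then there are a compact linear operator
$A:X\to\ell_2$ and a closed convex cone $Q\subset\ell_2$ such that Algorithm 3.1
with $B_1=0$ and $B_2=N_Q$ generates the model sequence, for all $\beta_n>0$ and
$\sigma_n\in(0,2)$. Moreover, $\Omega=\{x:h_i(x)\ge0\text{ for all }i\}$.
\end{lemma}
\begin{proof}
We may assume $\|h_i\|\le1$. Let $\mathbf e_0,\mathbf e_1,\dots$ be an
orthonormal basis of $\ell_2$. For numbers $\theta_i>0$, put
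\[
Ax=\sum_{i\ge1}2^{-i}h_i(x)\mathbf e_i,\qquad
g_i=\mathbf e_0+\theta_i\mathbf e_i,\qquad
Q=\{y:\langle g_i,y\rangle\ge0\text{ for all }i\ge1\}.
\]
Then $A$ is compact and $\Omega$ has the stated form. When $i(n)$ is defined, let
\[
\mu_n=-\langle g_{i(n)},Az_n\rangle/\|g_{i(n)}\|^2>0 .
\]
The model sequence does not depend on the $\theta_i$, and $\mu_n$ involves only
$\theta_{i(n)}$. So we can choose the $\theta_l$ successively such that
$\theta_l\|z_n\|\le\mu_n$ for the finitely many $n$ with $i(n)<l$.

Let $i=i(n)$. The projection of $Az_n$ onto $\{y:\langle g_i,y\rangle\ge0\}$ is
$v=Az_n+\mu_ng_i$. For $l\ne i$,
\[
\langle g_l,v\rangle=\theta_l2^{-l}h_l(z_n)+\mu_n\ge0 .
\]
This follows from the minimality of $i$ if $l<i$, and from the choice of
$\theta_l$ if $l>i$. Hence $v=P_QAz_n$. Every resolvent of $N_Q$ equals $P_Q$, so
Algorithm 3.1 computes at $z_n$ the vectors $v_n=v$ and $r_n=-\mu_ng_i$, with
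$\gamma_n>0$ and $u_n=w_n$. Since $\langle g_i,v\rangle=0$, its cut is
$h_i(x)\ge0$. If $i(n)$ is undefined, then $Az_n\in Q$ and the cut is trivial.
The two sequences therefore agree by induction.
\end{proof}

\begin{theorem}\label{main}
Let $X$ be an infinite-dimensional, smooth and uniformly convex Banach space that
is not a Hilbert space, and let $\{\alpha_n\}$ be a bounded real sequence. For
each of the two properties below, there are a compact linear operator
$A:X\to\ell_2$, a closed convex cone $Q\subset\ell_2$ and a point $x_0=x_1$ such
that the problem with $B_1=0$ and $B_2=N_Q$ is consistent, and Algorithm 3.1 has
that property for all $\beta_n>0$ and $\sigma_n\in(0,2)$.
\begin{description}
\item[(1)] $\|x_n\|\ge\exp(c_0\sqrt n/\ln^2n)$ for some $c_0>0$ and all large
$n$.
\item[(2)] $\{x_n\}$ is bounded and its set of norm cluster points is a segment
$[b,2b]\subset\Omega$ with $b\ne0$. In particular, it does not converge weakly.
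\end{description}
\end{theorem}
\begin{proof}
Apply Lemma \ref{key} with $\bar\alpha=\sup_n|\alpha_n|$. Consider the model
sequence with $x_0=x_1=\xi_1$ for the list
\[
\nu_1,\ \chi_2,\ \nu_2,\ \chi_3,\ \nu_3,\ \dots
\]

Firstly, we show that it runs through $\xi_1,\xi_2,\dots$ in order and takes each
term once or twice. Suppose that $x_n=\xi_m$, that $x_{n-1}$ is $\xi_{m-1}$ or
$\xi_m$, and that only functionals preceding $\nu_m$ have been selected so far.
All functionals preceding $\nu_m$ are nonnegative at $\xi_m$ and at $\xi_{m+1}$.
By Lemma \ref{key}(i) and (ii), the functional selected at $z_n$ is $\nu_m$ or
precedes it. If it is $\nu_m$, then $\xi_{m+1}\in C_{n+1}$, and every
$x\in C_{n+1}$ satisfies
\[
\|x-\xi_m\|\ge\nu_m(x-\xi_m)\ge d_m .
\]
Hence $x_{n+1}=\xi_{m+1}$. If it precedes $\nu_m$, then $x_{n+1}=x_n$. In this
case $z_{n+1}=\xi_m$, and $\nu_m$ is selected at the next iteration.

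Next, write $x_n=\xi_{m(n)}$, so that $n/2\le m(n)\le n$. Since $y_m\to b$,
$R_{m+1}/R_m\to1$ and $\{\alpha_n\}$ is bounded, we have $z_n/R_{m(n)}\to b$.
Each functional in the list is positive at $b$, so it is selected only finitely
often. Thus Lemma \ref{real} applies, and $\Omega$ contains the ray through $b$.

Lastly, the two alternatives in Lemma \ref{key}(iii) give (1), with a smaller
$c_0$, and (2).
\end{proof}

Proposition \ref{pos}(1) and Theorem \ref{main} yield the characterization.

\begin{corollary}
Let $X$ be an infinite-dimensional, smooth and uniformly convex Banach space, and
fix parameter sequences satisfying (P1)--(P2). Consider all sequences generated
by Algorithm 3.1 for problems on $X$ satisfying (C1)--(C2). The following are
equivalent:
\begin{description}
\item[(1)] $X$ is a Hilbert space;
\item[(2)] every such sequence converges weakly to a solution;
\item[(3)] every such sequence is bounded;
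\item[(4)] every such sequence that is bounded converges weakly.
\end{description}
\end{corollary}

\section{Theoretical applications}\label{sec4}
The strict inequalities in Lemma \ref{key}(i) allow us to turn the polygon
$\xi_1,\xi_2,\dots$ into a descent path of a single convex function.

\subsection{Convex minimization problem}
For a continuous convex function $f:X\to\R$ and a constant $\beta>0$, the
proximal point algorithm is
\begin{equation}\label{ppa}
x_{n+1}=J^{\partial f}_\beta x_n
=\operatorname*{argmin}_{x\in X}\Big\{f(x)+\frac1{2\beta}\|x-x_n\|^2\Big\}.
\end{equation}
In a Hilbert space it converges weakly whenever $f$ has a minimizer \cite{rock}.

\begin{theorem}\label{prox}
Let $X$ be an infinite-dimensional, smooth and uniformly convex Banach space that
is not a Hilbert space, and let $\beta>0$. There are a $1$-Lipschitz convex
function $f$ that attains its minimum and a point $x_1$ for which \eqref{ppa}
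satisfies $\|x_n\|\to\infty$. For another such pair, $\{x_n\}$ is bounded and
does not converge weakly.
\end{theorem}
\begin{proof}
Apply Lemma \ref{key} with $\bar\alpha=0$. Choose positive integers $N_m$
successively, so large that $\theta_m=d_m/(\beta N_m)\le1$ and
\begin{equation}\label{fast}
\theta_m\Big(d_m+\max_{j\le m}\|\xi_j\|\Big)
\le2^{-m}\min_{n<m}\big(\theta_n\min\{d_n,\varepsilon_n\}\big),\quad m\ge2 .
\end{equation}
Define
\[
\mu_n=\sum_{m>n}\theta_md_m,\qquad f_n(x)=\mu_n-\theta_n\nu_n(x),\qquad
f=\max\Big\{0,\ \sup_{n\ge1}f_n\Big\}.
\]
The function $f$ is finite, convex and $1$-Lipschitz. By \eqref{fast},
$\mu_n\le\theta_n\varepsilon_n$. Hence $f(b)=0=\min f$, and $f_m(\xi_j)\le0$ for
$m\le j-2$. For $m\ge j+1$, \eqref{fast} gives
\[
f_m(\xi_j)\le\mu_m+\theta_m\|\xi_j\|\le\theta_{m-1}d_{m-1}\le\mu_{j-1}.
\]
Moreover, $f_j(\xi_j)=\mu_{j-1}$, and $f_{j-1}(\xi_j)=\mu_{j-1}$ if $j\ge2$. So
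$f=f_n$ at both $\xi_n$ and $\xi_{n+1}$. Since $f$ is convex and $f\ge f_n$,
equality holds on the whole segment. Therefore
\begin{equation}\label{sub}
-\theta_n\nu_n\in\partial f(x),\quad\forall x\in[\xi_n,\xi_{n+1}].
\end{equation}
Divide this segment into $N_n$ equal parts. By Lemma \ref{key}(i), consecutive
division points $x,x^+$ satisfy $\J(x^+-x)=\beta\theta_n\nu_n$. Then \eqref{sub}
gives $\J(x-x^+)\in\beta\partial f(x^+)$, that is,
$x^+=J^{\partial f}_\beta x$. Thus \eqref{ppa}, started at $\xi_1$, follows the
polygon and visits every vertex. Since $d_n/\|\xi_n\|\to0$, both assertions
follow from Lemma \ref{key}(iii).
\end{proof}

\subsection{Steepest descent equation}
The continuous counterpart of \eqref{ppa} is
\begin{equation}\label{flow}
0\in\J(x'(t))+\partial f(x(t))\quad\text{for almost every }t\ge0 .
\end{equation}
In a Hilbert space its solutions converge weakly whenever $f$ has a minimizer
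\cite{bruck}.

\begin{corollary}
Let $X$ be as in Theorem \ref{prox}. For some $1$-Lipschitz convex function that
attains its minimum, \eqref{flow} has a Lipschitz solution with
$\|x(t)\|\to\infty$. For another such function, it has a bounded Lipschitz
solution that does not converge weakly.
\end{corollary}
\begin{proof}
In the preceding proof, traverse $[\xi_n,\xi_{n+1}]$ with speed $\theta_n\le1$.
Then $\J(x')=\theta_n\nu_n$, and \eqref{sub} gives \eqref{flow}. Each segment
takes time $\beta N_n\ge\beta$, so the curve is defined on $[0,\infty)$.
\end{proof}

\section{Examples}\label{sec5}
The first example explains why Proposition \ref{pos}(1) does not identify the
limit. The other two show that Theorem \ref{main} fails without an assumption on
the dimension, and that its rate cannot be replaced by an exponential one. In
those two, $\{x_n\}$ is any sequence satisfying \eqref{move} for decreasing
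closed convex sets with a common point, which we translate to $0$.

\begin{example}\label{ex1}
In the Euclidean plane, take $h_1(s,t)=s+t$, $h_2(s,t)=s$ and $h_i=0$ for
$i\ge3$. Let $\alpha_n=0$ and $x_1=(-2,0)$. The model sequence has $x_2=(-1,1)$
and $x_n=(0,1)$ for $n\ge3$. By Lemma \ref{real}, it is generated by
\cite[Algorithm 3.3]{ztl}. However, $P_\Omega x_1=(0,0)$.
\end{example}

\begin{example}\label{ex2}
Let $X$ be a smooth and strictly convex plane. Then $\{x_n\}$ is bounded. To see
this, use the antinorm $|x|_a=\max_{\|v\|\le1}|\det(v,x)|$, which is known to
reverse the relation $\perp$; see \cite{ms}. Let $s=x_{n+1}-x_n\ne0$. By
\eqref{vi}, there is $t_0\ge0$ such that $x'=x_{n+1}+t_0s$ lies in the kernel of
$\J s$. Then $\det(\cdot,x')$ is a multiple of $\J s$, so
\[
|x'|_a=|\det(s,x')|/\|s\|\le|x'+ts|_a,\quad\forall t\in\R .
\]
Thus the convex function $t\mapsto|x_{n+1}+ts|_a$ is minimal at $t_0\ge0$.
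Comparing $t=0$ with $t=-1$ gives $|x_{n+1}|_a\le|x_n|_a$.
\end{example}

\begin{example}\label{ex3}
Let $X=F\oplus_2\ell_2$, where $F$ is a finite-dimensional, smooth and strictly
convex space that is not Euclidean. For instance, $F$ may be $\R^2$ with the
$p$-norm, with $p\ne2$ arbitrarily close to $2$. Theorem \ref{main} applies to
$X$. Nevertheless, we always have $\|x_n\|\le e^{o(n)}$.

To prove this, we may assume that $\rho_n=\max_{m\le n}\|x_m\|\to\infty$. Fix
$k\ge1$ and put $s_{n,i}=(x_{n+i+1}-x_{n+i})/\rho_n$. Pass to a subsequence of
$n$ along which $\sum_{i=0}^{k-1}\|s_{n,i}\|^2$ tends to its upper limit. Since
$\|x_{m+1}\|\le2\|x_m\|$, we may also assume that
$x_{n+i}/\rho_n\rightharpoonup p_i$ for $0\le i\le k$. Each $C_m$ is closed and
convex and contains $0$, so it contains $\lambda p_i$ for all $\lambda\ge0$.

The $F$-component of $x_{n+i}/\rho_n-p_i$ tends to zero in norm. Its
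$\ell_2$-component $\zeta_{n,i}$ tends to zero weakly. Applying \eqref{vi} with
$y=\rho_np_i$, we get
\[
\|s_{n,i}\|^2\le\langle\J s_{n,i},p_i-x_{n+i}/\rho_n\rangle
=-\langle\zeta_{n,i+1}-\zeta_{n,i},\zeta_{n,i}\rangle+o(1).
\]
Here we used that the $\ell_2$-component of $s_{n,i}$ is
$\zeta_{n,i+1}-\zeta_{n,i}$ plus a fixed vector. For the same reason,
$\|\zeta_{n,i+1}-\zeta_{n,i}\|^2\le\|s_{n,i}\|^2+o(1)$. Expanding the inner
product now gives
\[
\|s_{n,i}\|^2\le\|\zeta_{n,i}\|^2-\|\zeta_{n,i+1}\|^2+o(1).
\]
Since $\|\zeta_{n,0}\|\le2$, the upper limit above is at most $4$. By the
Cauchy--Schwarz inequality, $\limsup_n\rho_{n+k}/\rho_n\le1+2\sqrt k$ along the
full sequence. Hence $\limsup_nn^{-1}\ln\rho_n\le k^{-1}\ln(1+2\sqrt k)$, and we
let $k\to\infty$.
\end{example}

\section{Conclusion}
The two shrinking projection algorithms of \cite{ztl} differ only in their
anchor, but they extend to very different classes of spaces. Under (P1)--(P2),
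the fixed-anchor algorithm converges strongly on consistent problems in every
smooth and uniformly convex space. Among the infinite-dimensional spaces of this
class, the moving-anchor algorithm is bounded on all consistent problems exactly
when the space is a Hilbert space. The same holds for \eqref{ppa} and
\eqref{flow} on continuous convex functions with a minimizer. These results
concern metric projections and the squared norm penalty. They do not apply to
Bregman projections, which retain a form of Fej\'er monotonicity \cite{bbc}. We
have not determined the largest growth rate that is attainable in all the spaces
of Theorem \ref{main}. It is at least $\exp(c_0\sqrt n/\ln^2n)$, and by
Example \ref{ex3} it is subexponential.

\end{document}
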